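# Sum of Two Squares Circuits: A Short Proof of an Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic circuits (PCs) can be kept non-negative by forbidding negative parameters, by squaring, or by summing several squares. Loconte, Mengel, and Vergari proved that the last option can be exponentially more succinct than *both* of the others. We give a short, self-contained proof of this theorem. First, we replace the number theory in the known lower bounds for squared PCs by the substitution $\sqrt2\mapsto-\sqrt2$. Second, we read both lower bounds off one restriction of one function, which is a sum of only *two* squares. Finally, we show that the same argument gives lower bounds $2^{\Omega(d)}$ on $d$ Boolean variables against an upper bound $O(d^3)$, and that it separates complex from real squared PCs.

## 1 Introduction

A tractable probabilistic model has to be non-negative, and the way we enforce this determines which distributions it can store compactly. *Monotonic* PCs use non-negative parameters only. *Squared* PCs allow real parameters and square the output, which can save an exponential factor (Loconte et al. 2024). It can also cost one (Loconte, Mengel, and Vergari 2025; Wang and Van den Broeck 2025).

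This led Loconte, Mengel, and Vergari (2025), henceforth LMV, to *sums of compatible squares* (SOCS). Their main result (Theorem 2) exhibits functions of $d$ variables that have SOCS PCs of size $O(d^3)$ but need size $2^{\Omega(\sqrt d)}$ in both earlier classes. A second construction (their Appendix B.4) achieves $2^{\Omega(d)}$ against $O(d^7)$.

The difficulty with a squared PC is that the underlying circuit may choose the sign of each of its values. The proofs we know of handle these signs with prime numbers. They locate suitable primes among the values of the function, or among their factors, and then use the independence of square roots of primes. *Can we control all the signs at once, without primes?*

We do so with a field embedding that makes some values of the function negative. Their square roots become imaginary, whichever signs were chosen, while all other square roots stay real. The imaginary parts then form a triangular matrix.

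**Our contributions** start with this observation (Section 3). We use it to prove LMV's theorem with two squares, and to obtain the better bound of each of their two constructions simultaneously (Section 4). We then apply it to other circuit classes (Section 5) and adapt it to integer-valued functions (Section 6). The whole proof of the main theorem is in Appendices A.1 and A.2, and it invokes no result from the literature.

## 2 From Circuits to Sums of Squares

We work in LMV's model, with Boolean variables throughout, and write $[k]=\{1,\dots,k\}$.

**Definition 1 (Circuit).** A *circuit* $c$ over $\mathbf X$ is a directed acyclic graph with a single output. An *input* unit computes a real function of one variable, a *sum* unit a real linear combination of its inputs, and a *product* unit the product of its two inputs. The *scope* $\mathrm{sc}(u)$ of a unit $u$ is the set of variables at or below it, and the output has scope $\mathbf X$. We write $c_u$ for the function computed by $u$. The *size* $|c|$ is the number of edges.

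A product with a single input is treated as a sum of weight one.

**Definition 2 (Structure and compatibility; Vergari et al. 2021).** A circuit is *structured* (that is, smooth and structured-decomposable) if:

- the inputs of each sum have equal scopes;
- the inputs of each product have disjoint scopes;
- products with equal scopes split them in the same way.

Two structured circuits are *compatible* if the last condition also holds between them.

**Monotonic and squared PCs.** A circuit is *monotonic* if its weights and input functions are non-negative. The *squared PC* $c^2$ is obtained by multiplying a structured circuit $c$ with itself recursively (Vergari et al. 2021). Two sums are multiplied by multiplying all pairs of their inputs, two products by multiplying their inputs of equal scope, and two input units by multiplying their functions. A *SOCS PC* is a sum $c_1^2+\dots+c_m^2$ with pairwise compatible $c_i$. As in LMV, a lower bound for a squared PC $c^2$ means a lower bound on $|c|$.

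## 3 An Obstruction to Taking Square Roots

A small structured circuit has a low-rank value matrix across some balanced partition of its variables (Lemma A.1). We therefore need to bound the rank of a matrix when only the squares of its entries are known.

**Lemma 1.** *Let $K\subseteq\mathbb R$ be a field, $\sigma\colon K\to\mathbb R$ a field homomorphism, and $B$ a real $N\times N$ matrix with all $B_{ij}^2\in K$. If*
$$\sigma(B_{ii}^2)<0\ \text{ for all } i\qquad\text{and}\qquad \sigma(B_{ij}^2)\ge0\ \text{ for all } i>j,$$
*then $\operatorname{rank}B\ge N/2$.*

We prove it in Appendix A.1. The main theorem needs only $K=\mathbb Q(\sqrt2)$ and $\sigma(\sqrt2)=-\sqrt2$.

The closest earlier result is by Lee and Wei (2014), whose work was inspired by the prime matrices of Fawzi et al. (2015). They show that $\operatorname{rank}(\sqrt p\,I+A)\ge N/2$ when the entries of $A$ lie in a real field that does not contain $\sqrt p$. Their factor $1/2$ also comes from a conjugation. To apply their result, they pick $p$ by Bertrand's postulate, pass to a slice of the Boolean cube, and use that $\sqrt p$ lies outside the field generated by the square roots of smaller primes. To apply Lemma 1, we only check signs. The trick of conjugating a real square root into an imaginary one is classical, and Hilbert (1899) used it in his study of geometric constructions.

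## 4 Sum of Two Squares Circuits

The following is LMV's Theorem 2, with explicit bounds and with two squares.

**Theorem 1.** *For each $n\ge2$, some non-negative function $F$ of $d=\binom n2+n+1$ Boolean variables has a SOCS PC with two squares and size $O(d^3)$, while*

*(i) every structured monotonic circuit computing $F$ has size at least $(3/2)^{n/3}=2^{\Omega(\sqrt d)}$;*

*(ii) every structured circuit $c$ with $c^2=F$ has size at least $2^{n/3-1}=2^{\Omega(\sqrt d)}$.*

Appendix A.2 contains the proof. For a graph $G=(V,E)$, take a variable $X_v$ for each vertex, a switch $S_{uv}$ for each edge, and one more variable $W$. The separating function is
$$F_G=(Q-W)^2+\frac{(1-W)^2}{\sqrt2},\qquad\text{where}\quad Q=\sum_{uv\in E}S_{uv}X_uX_v. \tag{1}$$
For Theorem 1, $G$ is the complete graph on $n$ vertices.

Wherever a circuit cuts the vertices, the switches can select a matching across the cut. This turns $Q$ into the size $|a\cap b|$ of the intersection of two sets, one on each side.

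- For $W=1$ we get $(|a\cap b|-1)^2$. This is the unique disjointness matrix of de Wolf (2003), which is hard for monotonic circuits.
- For $W=0$ we get $|a\cap b|^2+1/\sqrt2$. Its conjugate is negative exactly on disjoint pairs, and these form a triangular pattern.

Unique disjointness was used against monotonic PCs by Loconte et al. (2024), and we bound it by the argument of Kaibel and Weltge (2015). The variable $W$ plays the role of LMV's two auxiliary variables. Letting part of the input choose a matching is a standard device in best-partition communication complexity (Kushilevitz and Nisan 1997). Table 1 shows what the combination saves.

| | LMV, Theorem 2 | LMV, Appendix B.4 | Theorem 1 |
|---|---|---|---|
| Hard functions | two, analyzed separately | one | one |
| Graph | expander | expander | complete |
| Distribution of primes | $\pi(x)>x/\log x$ | Bertrand's postulate | not used |
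| Independence of the $\sqrt p$ | used | used | not used |
| Rank bound | Fawzi et al. | Lee and Wei | a triangular matrix |
| Number of squares | $\Theta(d)$ | $\Theta(d)$ | $2$ |

*Table 1: Ingredients of the three proofs. All three also use a circuit decomposition and the unique disjointness bound, both of which we prove in Appendix A.1.*

The square root in the exponent comes only from the number of switches. Using a sparse graph in (1) removes it.

**Theorem 2.** *For each $n\ge 2$, Theorem 1 also holds for a function of $d\le41n+1$ variables, with $n/6$ in place of $n/3$. Both lower bounds are then $2^{\Omega(d)}$, and the upper bound is still $O(d^3)$.*

The only additional step is a union bound, given in Appendix A.3.

## 5 The Same Argument Separates Other Classes

**Complex squared PCs** compute $|c(\mathbf x)|^2$ by multiplying a structured circuit with complex parameters by its conjugate. LMV show that they are sums of two real squares, but their separating functions are written with a growing number of squares. For matrix product states, Glasser et al. (2019) prove an unbounded gap between real and complex parameters. The identity
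$$F_G=\big|\,Q-W+\mathrm i\,2^{-1/4}(1-W)\,\big|^2,$$
together with the construction in Appendix A.2, gives an exponential gap for all structured circuits.

**Corollary 1.** *The functions of Theorem 2 have complex squared PCs of size $O(d^3)$, while real squared PCs and structured monotonic PCs need size $2^{\Omega(d)}$.*

**Monotonic PCs** of linear size can also be hard for a single square. LMV's Theorem 1 gives the bound $2^{\Omega(\sqrt d)}$, and Wang and Van den Broeck (2025) give $2^{\Omega(d)}$. Both proofs count primes. Lemma 1 recovers the stronger bound for almost every affine function with positive coefficients.

**Theorem 3.** *Let $d\ge2$ and let $t_0,\dots,t_d>0$ be algebraically independent over $\mathbb Q$. Then $H=t_0+\sum_{i=1}^d t_iX_i$ has a structured monotonic circuit of size $O(d)$, while every structured circuit $c$ with $c^2=H$ has size at least $2^{d/3-1}$.*

We prove it in Appendix A.4.

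## 6 Are Irrational Values Needed?

The circuit model allows arbitrary real parameters, so (1) is a legitimate separating function. LMV's examples happen to take integer values. We can match this too, at the price of working with $p$-adic numbers.

**Proposition 1.** *Theorems 1 and 2 remain true if the coefficient $1/\sqrt2$ in (1) is replaced by any prime $p>n$.*

We prove it in Appendix A.5. No other result depends on it.

## 7 Conclusion

The separation of SOCS PCs from monotonic and squared PCs follows from three short lemmas: one cuts the circuit, one counts disjoint pairs, and one conjugates a matrix. Two squares suffice, which is the smallest possible number. Like the earlier proofs, ours concerns exact representation. Field embeddings need not be continuous, so Lemma 1 says nothing about approximating these functions by a single square.

## A Proofs

### A.1 Preliminaries

**Proof of Lemma 1.** Extend $\sigma$ to a homomorphism into $\mathbb C$ by adjoining the entries of $B$ one at a time. If $\sigma$ is defined on a field $L\supseteq K$ that misses an entry $\beta$, choose $\gamma\in\mathbb C$ with $\gamma^2=\sigma(\beta^2)$ and put $\sigma(x+y\beta)=\sigma(x)+\sigma(y)\gamma$ for $x,y\in L$.

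Let $C_{ij}=\sigma(B_{ij})$. Vanishing minors of $B$ map to vanishing minors of $C$, so $\operatorname{rank}C\le\operatorname{rank}B$. Since $C_{ij}^2=\sigma(B_{ij}^2)$, the entries of $C$ are real below the diagonal and non-real on it. Thus $C-\overline C$ is triangular with non-zero diagonal, and
$$N=\operatorname{rank}(C-\overline C)\le2\operatorname{rank}C\le2\operatorname{rank}B.\qquad\square$$

The other two lemmas are known. The first is a standard decomposition (Pipatsrisawat and Darwiche 2010; Martens and Medabalimi 2014), which we state for a subset of the variables, as LMV do.

**Lemma A.1.** *Let $c$ be a structured circuit over $\mathbf X$, and let $\mathbf T\subseteq\mathbf X$ with $|\mathbf T|\ge2$. There is a partition $(\mathbf Y,\mathbf Z)$ of $\mathbf X$, each part containing at least a third of $\mathbf T$, such that*
$$c=\sum_{j=1}^r g_j(\mathbf Y)\,h_j(\mathbf Z)\qquad\text{with } r\le|c|.$$
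*If $c$ is monotonic, all $g_j$ and $h_j$ are non-negative.*

*Proof.* Call a scope $\mathbf U$ *good* if $c=\sum_{u:\,\mathrm{sc}(u)=\mathbf U}c_u\,h_u$ for some functions $h_u$ of $\mathbf X\setminus\mathbf U$ that are non-negative when $c$ is monotonic. The scope $\mathbf X$ is good.

Let $\mathbf U$ be good with $|\mathbf U|\ge2$. By expanding sums, each $c_u$ above is a linear combination of product units of scope $\mathbf U$. These all split $\mathbf U$ into the same two parts. Collecting terms by their factor over either part shows that both parts are good.

Start from $\mathbf X$ and repeatedly move to a part containing at least half of the current variables of $\mathbf T$. Stop at the first scope $\mathbf Y$ with $|\mathbf Y\cap\mathbf T|\le\frac23|\mathbf T|$. Then $\mathbf Y$ is good and $|\mathbf Y\cap\mathbf T|>\frac13|\mathbf T|$. Each unit of scope $\mathbf Y\ne\mathbf X$ has an outgoing edge, so there are at most $|c|$ such units. $\square$

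**Lemma A.2 (Kaibel and Weltge 2015).** *Let $\mathcal A,\mathcal B$ be families of subsets of $[k]$ with $|a\cap b|\ne1$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Then the number $D(\mathcal A,\mathcal B)$ of disjoint pairs in $\mathcal A\times\mathcal B$ is at most $2^k$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Let $\mathcal A_0$ and $\mathcal A_1$ consist of the sets $a\subseteq[k-1]$ with $a\in\mathcal A$ and with $a\cup\{k\}\in\mathcal A$, respectively. Define $\mathcal B_0,\mathcal B_1$ likewise. Then
$$\begin{aligned}D(\mathcal A,\mathcal B)&=D(\mathcal A_0,\mathcal B_0)+D(\mathcal A_1,\mathcal B_0)+D(\mathcal A_0,\mathcal B_1)\\&\le D(\mathcal A_0\cup\mathcal A_1,\mathcal B_0)+D(\mathcal A_0,\mathcal B_0\cup\mathcal B_1).\end{aligned}$$
Indeed, no disjoint pair lies in $\mathcal A_1\times\mathcal B_1$, by hypothesis. So a disjoint pair in $\mathcal A_0\times\mathcal B_0$ is counted at most twice in the first line and exactly twice in the second. Any other pair is counted at most once in the first line and, if so, also in the second.

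Adding $k$ to only one of two subsets of $[k-1]$ leaves their intersection unchanged. Hence induction bounds both terms of the second line by $2^{k-1}$. $\square$

### A.2 Two squares can be exponentially more succinct

**Proof of Theorem 1.** Let $G$ be the complete graph on $n$ vertices and let $F=F_G$ as in (1).

**A small SOCS PC computes $F$.** Fix an order of the $d$ variables. A multilinear monomial is computed by a chain of $d-1$ products that follows this order, where each input unit computes its variable or the constant $1$. Now $Q-W$ is a weighted sum of $|E|+1\le d$ chains, and $2^{-1/4}(1-W)$ is a weighted sum of two. These two circuits are structured and compatible. Multiplying two chains gives one chain, so their squares consist of at most $d^2+4$ chains in total. The size is $O(d^3)$.

**One restriction for both lower bounds.** Let $c$ be any structured circuit over the variables of $F$. Apply Lemma A.1 with $\mathbf T=\{X_v : v\in V\}$. As $G$ is complete, it has a matching $u_1v_1,\dots,u_kv_k$ with $k\ge n/3$, all $X_{u_i}\in\mathbf Y$ and all $X_{v_i}\in\mathbf Z$.

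Set the switches of the matching to $1$. Set all other switches, and the variables of unmatched vertices, to $0$. For $a,b\subseteq[k]$, let $X_{u_i}=1$ exactly when $i\in a$, and $X_{v_i}=1$ exactly when $i\in b$. Then $Q=|a\cap b|$. Once $W$ is fixed as well, the value of $c$ takes the form
$$c(a,b)=\sum_{j=1}^r g_j(a)\,h_j(b),\qquad r\le|c|. \tag{2}$$

**Monotonic lower bound.** Suppose $c$ is monotonic and computes $F$. Fix $W=1$, so that $c(a,b)=(|a\cap b|-1)^2$. The terms of (2) are non-negative, so each vanishes whenever $|a\cap b|=1$. By Lemma A.2, applied to the supports of $g_j$ and $h_j$, each term is positive on at most $2^k$ disjoint pairs. Their sum is positive on all $3^k$ disjoint pairs. Hence $|c|\ge(3/2)^k$.

**Squared lower bound.** Suppose $c^2=F$. Fix $W=0$, so that $c(a,b)^2=|a\cap b|^2+1/\sqrt2$. List the subsets of $[k]$ as $a_1,\dots,a_{2^k}$ in order of non-decreasing size, and put $B_{ij}=c(a_i,[k]\setminus a_j)$. The automorphism $\sigma\colon\sqrt2\mapsto-\sqrt2$ of $\mathbb Q(\sqrt2)$ gives
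$$\sigma(B_{ij}^2)=|a_i\setminus a_j|^2-1/\sqrt2 .$$
This is negative for $i=j$. It is positive for $i>j$, since then $a_i\not\subseteq a_j$. By (2) and Lemma 1, $|c|\ge\operatorname{rank}B\ge2^{k-1}$. $\square$

### A.3 Strongly exponential lower bounds

**Proof of Theorem 2.** Appendix A.2 uses the completeness of $G$ only to find the matching. It therefore suffices to give a graph with $n$ vertices and at most $40n$ edges in which every cut with at least $n/3$ vertices per side is crossed by a matching of size at least $n/6$.

We use the usual first-moment argument. Draw $40n$ pairs from $[n]^2$ uniformly and independently, and take them as edges, discarding loops and repetitions. Two fixed disjoint vertex sets, each of size at least $n/6$, are joined by no edge with probability at most
$$(1-1/36)^{40n}\le e^{-10n/9}<3^{-n}.$$
There are at most $3^n$ such pairs of sets, so in some outcome every such pair is joined by an edge.

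In this graph, take a maximal matching across the cut. If it had fewer than $n/6$ edges, at least $n/6$ vertices on each side would be unmatched. An edge between them would extend the matching, a contradiction. $\square$

### A.4 Generic affine functions are hard for one square

**Proof of Theorem 3.** For the upper bound, keep two units of scope $\{X_1,\dots,X_i\}$ for each $i$. One computes $1$, and the other computes $H_i=t_0+\sum_{j\le i}t_jX_j$. Since $H_i=H_{i-1}\cdot1+t_i\,(1\cdot X_i)$, each step costs $O(1)$ edges and keeps the circuit structured and monotonic.

Now let $c^2=H$. Apply Lemma A.1 with $\mathbf T=\mathbf X$ and put $k=\lceil d/3\rceil$. After renumbering, $X_1,\dots,X_k\in\mathbf Y$ and $X_{k+1},\dots,X_{2k}\in\mathbf Z$. Let these two blocks hold the binary digits of integers $0\le a,b<2^k$, least significant first, and set the other variables to $0$. The values $B_{ab}$ of $c$ form a matrix of rank at most $|c|$.

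Put $q_0=-\frac12$, put $q_i=2^{i-1}$ and $q_{k+i}=-2^{i-1}$ for $i\in[k]$, and put $q_j=0$ for $j>2k$. Choose a rational $\varepsilon$ with $0<\varepsilon\sum_jt_j<\frac12$. By algebraic independence, $t_j\mapsto q_j+\varepsilon t_j$ defines an automorphism $\sigma$ of $\mathbb Q(t_0,\dots,t_d)$. It satisfies
$$\sigma(B_{ab}^2)=a-b-\tfrac12+\varepsilon B_{ab}^2,\qquad 0<\varepsilon B_{ab}^2<\tfrac12.$$
This is negative for $a=b$ and positive for $a>b$. Lemma 1 gives $|c|\ge2^{k-1}$. $\square$

### A.5 Integer-valued separating functions

**Proof of Proposition 1.** Only the squared lower bound changes. Now $B_{ij}^2=m^2+p$, where $m=|a_i\setminus a_j|<p$. We use two standard facts about $\mathbb Q_p$ for odd $p$ (Serre 1973, Chapter II): $p$ is not a square, and every integer that is a non-zero square modulo $p$ is a square.

Embed the number field generated by the entries of $B$ into an algebraic closure of $\mathbb Q_p$. Entries with $m\ge1$ map into $\mathbb Q_p$, and entries with $m=0$ map to $\pm\sqrt p$. So the image of $B$ is $A+\sqrt p\,R$, where $A$ and $R$ are matrices over $\mathbb Q_p$ and $R$ is triangular with diagonal entries $\pm1$.

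The conjugate $A-\sqrt p\,R$ has the same rank as this image, namely $\operatorname{rank}B$. Subtracting the two matrices gives $2^k=\operatorname{rank}R\le2\operatorname{rank}B\le2|c|$. $\square$
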